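# Weak greedy approximation with regard to conditional bases and Haar subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamont and Temlyakov found a criterion for convergence of the Weak Thresholding Greedy Algorithm with a weakness sequence $\tau$, assuming that the basis is unconditional. We give a criterion for every seminormalized Schauder basis of a real Banach space, and show that convergence alone implies a Lebesgue-type inequality. For $1\le p<\infty$, the space $L_p$ has a basis (depending on $\tau$) for which the algorithm converges if and only if $\tau\notin\ell_{\min(p,2)}$. Thus for $p>2$ there are sequences $\tau$ for which a conditional basis succeeds while every unconditional basis fails. We also describe the $\tau$ that work for all quasi-greedy bases of $L_p$. Finally, for $1<p<\infty$, we find the order of the greedy Lebesgue constants of every infinite subsystem of the multivariate Haar system in $L_p$.

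## 1. Introduction

Let $X$ be an infinite dimensional real Banach space. By a *basis* we mean a Schauder basis $\Psi=\{\psi_n\}$ with $0<\inf\|\psi_n\|\le\sup\|\psi_n\|<\infty$. For $f=\sum c_n(f)\psi_n$ and a finite set $A$ put
$$|f|_\infty:=\max_n|c_n(f)|,\qquad S_Af:=\sum_{n\in A}c_n(f)\psi_n .$$
The error of best $m$-term approximation and the fundamental function are
$$\sigma_m(f):=\inf_{|\Lambda|=m,\ b_n}\Big\|f-\sum_{n\in\Lambda}b_n\psi_n\Big\|,\qquad \varphi(m):=\sup_{|A|\le m,\ |a_n|\le1}\Big\|\sum_{n\in A}a_n\psi_n\Big\|.$$

Fix a weakness sequence $\tau=\{t_k\}\subset[0,1]$. A *realization* of the Weak Thresholding Greedy Algorithm (WTGA) for $f$ is a sequence of different indices $n_k$ such that
$$|c_{n_k}(f)|\ge t_k|f-G^\tau_{k-1}f|_\infty,\qquad\text{where}\quad G_N^\tau f:=S_{\{n_1,\dots,n_N\}}f .$$
The WTGA *converges* if $G_N^\tau f\to f$ for every $f\in X$ and every realization. The case $\tau=\{1\}$ is the Thresholding Greedy Algorithm (TGA), and then we write $G_N$. A basis is *quasi-greedy* [KoT1] if $\|G_Nf\|\le C\|f\|$ for all $f$, $N$ and all realizations.

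Kamont and Temlyakov [KaT, Theorem 1] proved that the following condition is necessary for convergence of the WTGA, and that it is sufficient for unconditional bases.

**(D)** The series $\sum_kt_k\psi_{n_k}$ diverges whenever the $n_k$ are different.

For conditional bases, Wojtaszczyk [W] showed that the TGA converges exactly when $\Psi$ is quasi-greedy. Konyagin and Temlyakov [KoT2] extended this to a constant weakness parameter; see also [DKSW]. Recently Spivak and Temlyakov [ST] treated arbitrary $\Psi$ and $\tau$ for elements with summable coefficients, where the criterion is $\sum t_k=\infty$. We know of no earlier criterion on the whole space for a conditional basis and a general $\tau$.

Call a finite set $Q$ *admissible for $f$* if $|f|_\infty\le1$ and $Q$ has an enumeration $n_1,\dots,n_N$ with $|c_{n_k}(f)|\ge t_k$ for $k\le N$. Such an enumeration is the beginning of a realization. We introduce two conditions.

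**(D′)** There are no $f\in X$ and different indices $n_k$ such that $|c_{n_k}(f)|\ge t_k$ for all $k\ge1$.

**(U)** There is $C$ such that $\|S_Qf\|\le C\|f\|$ whenever $Q$ is admissible for $f$.

**Theorem 1.** *For any basis $\Psi$ and any weakness sequence $\tau$ the following are equivalent.*

*(i) The WTGA converges.*

*(ii) (D′) holds, and $\|G_N^\tau f\|\le C\|f\|$ for all $f$, $N$ and all realizations.*

*(iii) $\Psi$ is quasi-greedy and satisfies (D′) and (U).*

For an unconditional basis, (iii) reduces to (D). In general (D′) cannot be replaced by (D), even in (ii); see Example 2.1.

In $L_p:=L_p([0,1]^d)$ we obtain explicit conditions on $\tau$. The next two theorems identify the sequences that work for some basis and those that work for every quasi-greedy basis.

**Theorem 2.** *Let $1\le p<\infty$. The space $L_p$ has a normalized basis for which the WTGA converges if and only if $\tau\notin\ell_{\min(p,2)}$. For $p\ge2$ this basis can be obtained by normalizing a uniformly bounded orthonormal system.*

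By [KaT, Theorem 2], for $p\ge 2$ the criterion for every unconditional basis of $L_p$ is $\tau\notin\ell_p$. Hence, if $p>2$ and $\tau\in\ell_p\setminus\ell_2$, the WTGA fails for all unconditional bases, including the multivariate Haar basis, but converges for a suitable conditional one.

Put $g_t(N):=\#\{k\le N:t_k\ge t\}$. Let $\theta(p):=\min(p/2,2/p)$ for $p>1$, and $\theta(1):=1$.

**Theorem 3.** *Let $1\le p<\infty$. The WTGA converges for every normalized quasi-greedy basis of $L_p$ if and only if there are $t>0$ and $C$ such that*
$$N-g_t(N)\le C\,(1+g_t(N))^{\theta(p)},\qquad N\ge1. \tag{1.1}$$
*There is one such basis, independent of $\tau$, for which (1.1) is necessary for convergence.*

For $p=1,2$, condition (1.1) means that $\liminf N^{-1}\sum_{k\le N}t_k>0$.

To each strictly increasing sequence $\mathbf M=\{M_j\}$ of powers of $2$ we associate in Section 3 a uniformly bounded orthonormal system $\Omega(\mathbf M)$, built from Walsh functions in blocks of lengths $M_j$. The construction is due to Nielsen [N], who took $M_j=2^{10^j}$ and followed Kostyukovsky and Olevskii [KO].

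**Theorem 4.** *Let $1<p<\infty$, $p\neq2$. The WTGA for $\Omega(\mathbf M)$ converges in $L_p$ if and only if there is an integer $l\geq 1$ such that*
$$\sum_{k\le M_{j+l}}t_k^2\ge M_j\qquad\text{for all }j\ge1.$$

For example, with Nielsen's system and $t_k=k^{-\alpha}$, $\alpha\ge0$, convergence holds exactly when $\alpha<1/2$.

We turn to the efficiency of the algorithm. Let $L(N,m)\in[0,\infty]$ be the least constant such that $\|f-G^\tau_Nf\|\le L(N,m)\sigma_m(f)$ for all $f$ and all realizations. Define
$$\omega(N,m):=\inf\|h\|.$$
The infimum is over all $h\in X$ for which there are $V\subset[1,N]$ with $|V|\ge N-m$ and different indices $n_k$ such that $|c_{n_k}(h)|\ge t_k$ for $k\in V$.

**Theorem 5.** *If the WTGA for $\Psi$ and $\tau$ converges, then for all $N,m\ge1$*
$$L(N,m)\le C\Big(1+\frac{\varphi(m)}{\omega(N,m)}\Big),\qquad L(N,3m)\ge c\,\frac{\varphi(m)}{\omega(N,m)} .$$
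*Here $c,C>0$ depend only on $\Psi$ and $\tau$, and division by zero gives $\infty$.*

The hypothesis of [KaT, Theorem 5] implies $\omega(N,m)\ge c\varphi(m)$, so Theorem 5 contains that result and removes its unconditionality assumption. For almost greedy bases and $\tau=\{1\}$ it gives the inequality $\|f-G_{\lceil\lambda m\rceil}f\|\le C_\lambda\sigma_m(f)$, $\lambda>1$, of [DKKT].

Our last result concerns the tensor product Haar system $\{H_{\mathbf n,p}\}$, normalized in $L_p$. Let $R_{\mathbf n}$ be the dyadic rectangle supporting $H_{\mathbf n,p}$. For an infinite set of indices $\mathcal M$ put
$$\kappa_m(\mathcal M):=\sup_A\frac{\sum_{\mathbf n\in A}|R_{\mathbf n}|}{|\bigcup_{\mathbf n\in A}R_{\mathbf n}|}.$$
The supremum is over nonempty $A\subset\mathcal M$, $|A|\le m$, whose rectangles all have the same measure. Let $L_m(\mathcal M)$ be the constant $L(m,m)$ of the TGA for $\{H_{\mathbf n,p}\}_{\mathbf n\in\mathcal M}$ in its closed span. The subsystem is *greedy* if these constants are bounded.

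**Theorem 6.** *Let $1<p<\infty$ and let $\mathcal M$ be infinite. Then*
$$L_m(\mathcal M)\asymp\kappa_m(\mathcal M)^{|1/2-1/p|}$$
*with constants depending only on $p$ and $d$. In particular, for $p\ne2$ the subsystem is greedy if and only if $\sup_m\kappa_m(\mathcal M)<\infty$.*

This replaces the sufficient condition of [KaT, Theorem 6] by a characterization. The constants of the full system were found in [T] and [W].

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the basis and on $\tau$, except in Section 5, where they depend only on $p$ and $d$.

## 2. The convergence criterion

Fix $b$ such that $\|\psi_n\|\le b$ and $|f|_\infty\le b\|f\|$. For $r>0$ let $T_rf$ be the element with coefficients $\operatorname{sign}c_n(f)\cdot\min(|c_n(f)|,r)$. We use two known properties of quasi-greedy bases:
$$\|T_rf\|\le C\|f\|, \tag{2.1}$$
$$\min_{n\in A}|c_n(f)|\cdot\Big\|\sum_{n\in A}a_n\psi_n\Big\|\le C\max_{n\in A}|a_n|\cdot\|f\| . \tag{2.2}$$
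The first follows from $T_rf=\int_0^1(f-S_{\{n:|c_n(f)|>r/s\}}f)\,ds$. For the second see [DKKT, Section 2].

**Lemma 2.1.** *Let $\Psi$ be quasi-greedy and satisfy (U). For any realization put $r_N:=|f-G_N^\tau f|_\infty$. Then*
$$\|f-G_N^\tau f\|\le C\big(\sigma_m(f)+r_N\varphi(m)\big),\qquad m\ge0, \tag{2.3}$$
*where $\sigma_0(f)=\|f\|$ and $\varphi(0)=0$.*

*Proof.* We may assume $r:=r_N>0$. Let $Q=\{n_1,\dots,n_N\}$. Since $r_k$ is nonincreasing, $|c_{n_k}(f)|\ge t_kr$ for $k\le N$. Also $|c_n(f)|\le r$ for $n\notin Q$.

Take any $g=f-\sum_{n\in\Lambda}b_n\psi_n$ with $|\Lambda|=m$, and put
$$h:=g+r\sum_{n\in\Lambda}\varepsilon_n\psi_n,$$
where $\varepsilon_n=\pm1$ and $\varepsilon_nc_n(g)\ge0$. Then $|c_n(h)|\ge r$ on $\Lambda$, and $c_n(h)=c_n(f)$ off $\Lambda$. So $Q$ is admissible for $T_rh/r$. By (U) and (2.1),
$$\|T_rh-S_QT_rh\|\le C\|h\|\le C(\|g\|+r\varphi(m)).$$
The coefficients of $f-S_Qf$ and $T_rh-S_QT_rh$ agree off $\Lambda$ and differ by at most $2r$ on $\Lambda$. Taking the infimum over $g$ gives (2.3). ∎

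**Proof of Theorem 1.** Realizations of the TGA are realizations of the WTGA, and admissible sets begin realizations. Hence (ii) implies (iii). Lemma 2.1 with $m=0$ gives the converse.

Assume (iii). If $r_N\ge r>0$ for all $N$, then $f/r$ contradicts (D′). So $r_N\to0$, and (2.3) gives $\limsup_N\|f-G_N^\tau f\|\le C\sigma_m(f)$ for every $m$. This proves (i).

Now assume (i). The TGA converges, so $\Psi$ is quasi-greedy by [W].

Suppose that $f$ and $\{n_k\}$ violate (D′). We use the index shift from [KaT]. Replacing $f$ by $T_1f$, we may assume $|f|_\infty\le1$. Choose $k_1<k_2<\dots$ with $\sum_i|c_{n_{k_i}}(f)|<\infty$; then also $\sum_it_{k_i}<\infty$. Change the coefficient at $n_{k_1}$ to $1$, and the coefficient at $n_{k_{i+1}}$ to $t_{k_i}$ for each $i\ge1$. This changes $f$ by an absolutely convergent series. For the new element, choose $n_{k_{i+1}}$ at step $k_i$ and $n_k$ at every other step $k$. This realization never selects $n_{k_1}$, which contradicts (i).

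Suppose that (U) fails. Then $\|S_Qf\|/\|f\|$ takes arbitrarily large values on admissible pairs. We may take $f$ finitely supported, by passing to a long partial sum. We may also take $|f|_\infty=1$, by multiplying by a number at least $1$. In particular $\|f\|\ge1/b$.

Let a finite set $F$ and an integer $T\ge0$ be given. Delete the coefficients of $f$ on $F$. Replace each $n_k\in F$ by a new index outside $F\cup Q\cup\operatorname{supp}f$, and give it the coefficient $1$. Finally, omit the first $T$ steps from the selected sum. Both $f$ and the selected sum change by at most $b(2|F|+T)$ in norm.

Therefore, for every $R$, there are a finitely supported $g$ with $|g|_\infty\le1$ and different indices $n_{T+1},\dots,n_N$ such that both $\operatorname{supp}g$ and these indices avoid $F$, and
$$|c_{n_k}(g)|\ge t_k\quad(T<k\le N),\qquad y:=\sum_{k=T+1}^Nc_{n_k}(g)\psi_{n_k},\qquad\|y\|\ge R(1+\|g\|). \tag{2.4}$$

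We construct elements $f_i$ and a list of indices in stages. Before stage $i$, let $F$ be the set of indices already listed and let $T=|F|$. The set $F$ will contain the supports of $f_1,\dots,f_{i-1}$. Take $R\ge2^i$ so large that $1/R$ is below the modulus of every nonzero coefficient of these elements. Apply (2.4) and put $f_i:=g/\|y\|$. Append $n_{T+1},\dots,n_N$ to the list. Then append the rest of $\operatorname{supp}f_i$ in nonincreasing order of the moduli of the coefficients.

Since $\|f_i\|\le2^{-i}$, the element $f:=\sum f_i$ exists. During the first part of stage $i$, all remaining coefficients of $f$ are at most $1/\|y\|$ in modulus, so the choices are permitted. During the second part we always select a largest remaining coefficient. Thus the list is a realization for $f$. At every stage it satisfies $\|G_N^\tau f-G_T^\tau f\|=1$, which contradicts (i). ∎

**Lemma 2.2.** *If the WTGA converges for $\tau$, then it converges for $\gamma\tau$ for every $0<\gamma\le1$. Consequently, normalizing a basis does not affect convergence.*

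*Proof.* Condition (D′) is the same for $\tau$ and $\gamma\tau$. Let $Q$ be admissible for $f$ with regard to $\gamma\tau$. Then it is admissible for $T_\gamma f/\gamma$ with regard to $\tau$, so $\|S_QT_\gamma f\|\le C\|f\|$. The element $S_Q(f-T_\gamma f)$ is supported in $\{n:|c_n(f)|>\gamma\}$ and has coefficients bounded by $1$. By (2.2) its norm is at most $C\|f\|/\gamma$. Theorem 1 now applies.

For the last assertion, a $\tau$-realization for either of the two bases is a $\gamma\tau$-realization for the other, with a fixed $\gamma>0$ and the same approximants. ∎

**Example 2.1.** *Condition (D) and uniform boundedness of $G^\tau_N$ do not imply convergence.*

Split $\mathbb N$ into consecutive intervals $I_j$ whose lengths $M_j$ are chosen inductively as follows:
$$\nu_j:=1+\sum_{i<j}M_i,\qquad\delta_j:=2^{-j}/\nu_j,\qquad\lambda_j:=1/(j\delta_j),\qquad M_j\ge2^j\lambda_j/\delta_j .$$
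Then $\lambda_j\le M_j$ and $\lambda_{j+1}\ge2\lambda_j$. Let $t_k:=\delta_j$ for $k\in I_j$.

For a sequence $a$, let $\bar a_j$ be its mean on $I_j$, and put $[a]_j:=(\lambda_j/M_j)\sum_{n\in I_j}|a_n|$. Complete the finitely supported sequences in the norm
$$\|a\|:=\sum_j\max_{E\subset I_j,\ |E|\le\nu_j}\sum_{n\in E}|a_n|+\sum_j[a-\bar a_j]_j+\sup_{i\le i'}\Big|\sum_{j=i}^{i'}\lambda_j\bar a_j\Big|.$$
Write $s=\|a\|$. For every set $E$ we have
$$[a]_j\le s,\qquad\|a1_E\|\le s+3\sum_j[a1_E]_j. \tag{2.5}$$
The projections onto $I_1\cup\dots\cup I_j$ are contractive. Together with (2.5), this shows that the unit vectors form a basis.

To check quasi-greediness, let $|a_n|\ge1$ on $A$ and $|a_n|\le1$ off $A$. Let $H$ be the union of the blocks with $\lambda_j\le2s$. Then $\sum_j[a1_{H\setminus A}]_j\le4s$. On the other blocks $|\bar a_j|\le1/2$, so $|a_n|\le2|a_n-\bar a_j|$ for $n\in A\cap I_j$. Hence $\sum_j[a1_{A\setminus H}]_j\le2s$. Now apply (2.5) to
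$$a1_A=a1_H-a1_{H\setminus A}+a1_{A\setminus H}. \tag{2.6}$$

Next suppose that $|a_{n_k}|\ge t_k$ for all $k\in I_1\cup\dots\cup I_j$, with different $n_k$. By the first term of the norm, at most $s/\delta_j$ of these $n_k$ lie beyond $I_j$. Therefore
$$\text{at most } s/\delta_j \text{ points of } I_j \text{ are not among these } n_k. \tag{2.7}$$

Let $Q$ be admissible for $a$, with $|Q|\in I_J$. By (2.7), $[a1_{I_j\setminus Q}]_j\le2^{-j}s$ for $j<J$. Also $[a1_Q]_J\le s$, and the first term of the norm gives $\sum_{j>J}[a1_Q]_j\le s$. Thus (2.5) yields (U), and Lemma 2.1 gives uniform boundedness.

If $a=\sum t_k\psi_{n_k}$ converged, then $a\ge0$, and (2.7) would give $\lambda_j\bar a_j\ge1/(2j)$ for large $j$. The third term of the norm would be infinite, so (D) holds. However, the series $\sum_j(-1)^j\delta_j1_{I_j}$ converges. Hence (D′) fails and the WTGA does not converge.

## 3. Proof of Theorems 2–4

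We use the construction of almost greedy bases by Dilworth, Kalton and Kutzarova [DKK]. The space $Y$ below and Lemma 3.1 are essentially theirs. The new point is the comparison of the block lengths with $\tau$ in Proposition 3.1.

Let $1\le q<\infty$, and let $X$ have a normalized basis $\{x_j\}$ whose interval projections have norms at most $K\ge1$. Split $\mathbb N$ into consecutive intervals $I_j$ of lengths $M_j$ with $M_{j+1}\ge2M_j$, and put $M_0:=0$. Define
$$v_j:=M_j^{-1/q}1_{I_j},\qquad\alpha_j(a):=M_j^{1/q-1}\sum_{n\in I_j}a_n,\qquad Pa:=\sum_j\alpha_j(a)v_j .$$
Let $Y$ be the completion of the finitely supported sequences in the norm
$$\|a\|_Y:=\|a-Pa\|_q+\Big\|\sum_j\alpha_j(a)x_j\Big\|_X .$$
Then $Y=Z\oplus X$, where $Z$ is the kernel of the contractive projection $P$ on $\ell_q$. By Pełczyński's theorem [LT], every infinite dimensional complemented subspace of $\ell_q$ is isomorphic to $\ell_q$. Hence $Y\simeq\ell_q\oplus X$.

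From the definition,
$$\|a\|_Y\le2\|a\|_q+\sum_j|\alpha_j(a)|,\qquad |Pa|\le K\|a\|_YM_j^{-1/q}\ \text{ on }I_j. \tag{3.1}$$
Consequently, for $E\subset I_j$,
$$\|a1_E\|_Y\le3\|a1_E\|_q\le6K\|a\|_Y. \tag{3.2}$$
The projections onto $H_J:=I_1\cup\dots\cup I_J$ have norms at most $K$. So the unit vectors form a basis of $Y$.

For $s>0$ define $J(s)\ge0$ by
$$M_{J(s)}\le(2Ks)^q<M_{J(s)+1}.$$

**Lemma 3.1.** *(a) If $|a_n|\le1$ on a set $E\subset H_J$, then $\|a1_E\|_Y\le CM_J^{1/q}$.*

*(b) The inequalities (3.2) also hold if $E\cap H_J=\emptyset$ and $|E|\le M_{J+1}$.*

*(c) The unit vector basis of $Y$ is quasi-greedy, and $\varphi(m)\le Cm^{1/q}$.*

*Proof.* Part (a) follows from (3.2) by summing a geometric series.

In (b), the second inequality in (3.1) gives $\|a1_E\|_q\le(1+K)\|a\|_Y$. We also have $\sum_{j>J}|E\cap I_j|/M_j\le1$. Two applications of Hölder's inequality give
$$\sum_j|\alpha_j(a1_E)|\le\sum_{j>J}\Big(\frac{|E\cap I_j|}{M_j}\Big)^{1-1/q}\|a1_{E\cap I_j}\|_q\le\|a1_E\|_q .$$
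Now use the first inequality in (3.1).

For (c), let $|a_n|\ge1$ on $A$ and $|a_n|\le1$ off $A$. Put $s=\|a\|_Y$ and $J=J(s)$. Off $H_J$ we have $|Pa|\le1/2$. Hence $|a-Pa|\ge1/2$ on $A\setminus H_J$, and $|A\setminus H_J|\le(2s)^q\le M_{J+1}$. Applying (a) and (b) to (2.6) with $H=H_J$ gives $\|a1_A\|_Y\le Cs$.

The bound for $\varphi(m)$ follows from (a) and (b), with $J$ chosen so that $M_J\le m<M_{J+1}$. ∎

Call $\{x_j\}$ *uniformly conditional* if for every $R$ there is $l_0$ with the following property. Every interval of $l_0$ positive integers supports an element of norm $1$ that has a coordinate projection of norm greater than $R$.

**Lemma 3.2.** *Let $\{x_j\}$ be uniformly conditional. For each $R>0$ there is $l_0$ such that, for every $s\ge1$ and $J=J(s)$, there are a finitely supported $a$ and a set $A$ with*
$$\|a\|_Y=s,\quad|a|_\infty\le1,\quad\|a1_A\|_Y\ge Rs,\quad|A|\le2M_{J+l_0},\quad\min_{n\in A}|a_n|\ge\frac{s}{l_0M_{J+l_0}^{1/q}} .$$

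*Proof.* Take the $l_0$ corresponding to $R+1$. Choose $x=\sum_{j=J+1}^{J+l_0}\beta_jx_j$ of norm $1$ and $B\subset(J,J+l_0]$ with $\|\sum_{j\in B}\beta_jx_j\|>R+1$. Remove from $B$ all $j$ with $|\beta_j|<1/l_0$; the norm stays above $R$. Put $a:=s\sum\beta_jv_j$ and $A:=\bigcup_{j\in B}I_j$. Then $|a|_\infty\le KsM_{J+1}^{-1/q}\le1$, and the other properties are immediate. ∎

**Proposition 3.1.** *Suppose that for some integer $l\ge1$*
$$\sum_{k\le M_{j+l}}t_k^q\ge M_j\qquad\text{for all }j\ge1. \tag{3.3}$$
*Then the WTGA converges in $Y$, and every $a$ with an admissible set of size $N$ satisfies*
$$\sum_{k\le N}t_k^q\le C\|a\|_Y^q. \tag{3.4}$$
*If $\{x_j\}$ is uniformly conditional, then (3.3) is also necessary for convergence.*

*Proof.* Choose $i$ with $2^i>l+i+2$, and put $l':=l+i$. Let $Q=\{n_1,\dots,n_N\}$ be admissible for $a\ne0$. Put $s=\|a\|_Y$ and $J=J(s)$.

Any set $E$ with $|E|\le M_{J+l'+1}$ splits into its part in $H_J$, its parts in the next $l'$ blocks, and a remainder to which Lemma 3.1(b) applies. Using also (3.2) and Lemma 3.1(a), we get
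$$\|a1_E\|_Y\le Cs,\qquad\|a1_E\|_q^q\le2M_J+(l'+1)(2Ks)^q\le(l'+2)M_{J+1}. \tag{3.5}$$

If $N\ge M_{J+l'+1}$, take $E=\{n_k:k\le M_{J+l'+1}\}$. By (3.3),
$$\|a1_E\|_q^q\ge M_{J+i+1}\ge2^iM_{J+1},$$
which contradicts (3.5). Thus $N<M_{J+l'+1}$, and we may take $E=Q$ in (3.5). This gives (U). It also gives (3.4), because $M_J\le(2Ks)^q$.

If $h$ violated (D′), then $T_1h$ would have admissible sets of every size, which we have just excluded. Convergence follows from Theorem 1.

Now let $\{x_j\}$ be uniformly conditional, and suppose that (3.3) fails for every $l$. Given $R$, take $l_0$ from Lemma 3.2. Put $l_1:=\lceil q\log_2(2K)\rceil$ and choose $l$ with $2^{l-l_1-l_0}\ge l_0^q+2$. There is $j$ such that
$$\sum_{k\le N}t_k^q<M_j,\qquad N:=M_{j+l}.$$
Apply Lemma 3.2 with $s:=M_j^{1/q}$. Then $J\le j+l_1$, so $N\ge(l_0^q+2)M_{J+l_0}$.

By Chebyshev's inequality, at most $l_0^qM_{J+l_0}$ steps $k\le N$ have $t_k>\min_A|a_n|$. Hence the points of $A$ can be assigned to different steps $k\le N$ so that $|a_{n_k}|\ge t_k$. Assign to the remaining steps different indices $n_k$ in a single remote block, and let $w$ have the coefficient $t_k$ at these indices and zero elsewhere. By (3.2), $\|w\|_Y\le3s$.

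The resulting set $Q$ is admissible for $a+w$, and
$$\|a+w\|_Y\le4s,\qquad\|S_Q(a+w)\|_Y\ge(R-3)s.$$
Since $R$ is arbitrary, (U) fails. ∎

**Proof of Theorem 4.** We identify $[0,1]^d$ with $[0,1]$ as measure spaces. Let $\{W_n\}_{n\ge0}$ be the Walsh–Paley system, which is a basis of $L_p$ for $1<p<\infty$ and is conditional for $p\ne2$ (see [KS]). Let $w_1,w_2,\dots$ be the Walsh functions other than the Rademacher functions $W_{2^i}$, in their natural order.

The $j$th block of $\Omega(\mathbf M)$ is obtained by applying the orthogonal Haar matrix of order $M_j$ to $w_j$ and the next $M_j-1$ unused Rademacher functions. The constant column of the matrix corresponds to $w_j$. The rows of the Haar matrices have uniformly bounded $\ell_1$ norms. So the resulting orthonormal system $\{\psi_n\}$ is uniformly bounded, and it has the same linear span as the Walsh system.

With $q=2$ we have
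$$\sum a_n\psi_n=\sum_j\alpha_j(a)w_j+\rho,$$
where $\rho$ is a Rademacher sum with $\|\rho\|_2=\|a-Pa\|_2$. Khintchine's inequality and the boundedness of the Rademacher projection in $L_p$ give $\|\sum a_n\psi_n\|_p\asymp\|a\|_Y$, where $Y$ is built on the basic sequence $x_j=w_j$ of $L_p$. This equivalence holds for every $1<p<\infty$.

It remains to check that $\{w_j\}$ is uniformly conditional for $p\ne2$. Any $5\cdot2^i$ consecutive functions $w_j$ include a full block $\{W_{\nu2^i+n}:0\le n<2^i\}$. Indeed, among any four consecutive values of $\nu$, one is neither zero nor a power of $2$. Since $W_{\nu2^i+n}=W_{\nu2^i}W_n$, this block is isometrically equivalent to the first $2^i$ Walsh functions. Their unconditionality constants tend to infinity. Proposition 3.1 completes the proof. ∎

**Proof of Theorem 2.** Put $q=\min(p,2)$. The space $L_p$ has type $q$. If $\tau\in\ell_q$, then for any basis the random series $\sum\pm t_k\psi_k$ converges almost surely, so (D′) fails.

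If $\tau\notin\ell_q$, choose increasing powers of two $M_j$ such that (3.3) holds with $l=1$. For $p\ge2$ use $\Omega(\mathbf M)$. For $p<2$ use $Y$ built on the Haar basis of $X=L_p$; then $Y\simeq\ell_p\oplus L_p\simeq L_p$. In both cases apply Proposition 3.1 and normalize by Lemma 2.2. ∎

**Proof of Theorem 3.** Put $q=\min(p,2)$. Put $\bar q=\max(p,2)$ if $p>1$, and $\bar q=1$ if $p=1$. Thus $\theta(p)=q/\bar q$.

*Sufficiency.* Every quasi-greedy basis of $L_p$ satisfies
$$\Big\|\sum_{n\in A}\psi_n\Big\|_p\ge c|A|^{1/\bar q},\qquad\varphi(m)\le Cm^{1/q}.$$
For $p>1$ this follows from type and cotype, since by (2.2) all sums $\sum_A\pm\psi_n$ have comparable norms. For $p=1$ the lower bound is a theorem of Dilworth, Soto-Bajo and Temlyakov [DST].

Condition (1.1) forces $g_t(N)\to\infty$, so (D′) holds. Let $Q$ be admissible for $f$, with $|Q|=N$. We may assume $|f|_\infty=1$, so that $\|f\|_p\ge c$. Put $Q_1:=\{n_k:t_k\ge t\}$. By (2.2),
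$$\|S_{Q_1}f\|_p\le C\|f\|_p,\qquad g_t(N)^{1/\bar q}\le C\|f\|_p.$$
By (1.1),
$$\|S_{Q\setminus Q_1}f\|_p\le C(N-g_t(N))^{1/q}\le C(1+g_t(N))^{1/\bar q}\le C\|f\|_p .$$
This proves (U), and Theorem 1 applies.

*Necessity.* We first construct a uniformly conditional basis of $\ell_q$. By [PS], $\ell_q$ has a normalized conditional basis $\{z_n\}$. For each $i\ge1$, fill the positions $j\equiv2^{i-1}\pmod{2^i}$ with successive copies of $z_1,\dots,z_i$. Let $X$ be the $\ell_q$-sum of the spans of all these copies.

The order within each copy is preserved, so we obtain a basis of $X$. Every interval of length $2i\,2^i$ contains a full copy of $z_1,\dots,z_i$, so this basis is uniformly conditional. The space $X$ is complemented in $\ell_q(\ell_q)$, hence $X\simeq\ell_q$.

Build $Y\simeq\ell_q$ on this basis with $M_j=2^j$. Consider the $\ell_1$-sum
$$Y\oplus\ell_{\bar q}\oplus L_p\simeq L_p.$$
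Interlace the unit vectors of the first two summands with a quasi-greedy basis of $L_p$, which exists by Theorem 2 with $\tau=\{1\}$. The result is a quasi-greedy basis, independent of $\tau$. By Lemma 2.2 it suffices to treat this basis, without normalization.

Suppose that (1.1) fails for all $t$ and $C$, and fix $R$. In Lemma 3.2 we now have $M_{J+l_0}\le2^{l_0}(2Ks)^q$. Hence there are $t>0$ and $C_R$, independent of $s\ge1$, such that
$$|A|\le C_Rs^q,\qquad\min_{n\in A}|a_n|\ge t.$$
Choose $N_0$ with $N_0-g_t(N_0)>C_R(1+g_t(N_0))^{q/\bar q}$. Take $a$ and $A$ corresponding to $s:=(1+g_t(N_0))^{1/\bar q}$. There is $N\le N_0$ with $N-g_t(N)=|A|$.

Assign the points of $A$ to the steps $k\le N$ with $t_k<t$. Assign different unit vectors of $\ell_{\bar q}$ to the other steps, and let $w$ be their sum. Then $\|w\|\le s$. The resulting set $Q$ is admissible for $a+w$, and
$$\|a+w\|\le2s,\qquad\|S_Q(a+w)\|\ge Rs.$$
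Thus (U) fails. ∎

## 4. Proof of Theorem 5

By Theorem 1, the basis is quasi-greedy and satisfies (U).

Take a realization for $f$ with $r_N>0$, and let $g=f-\sum_{n\in\Lambda}b_n\psi_n$ with $|\Lambda|=m$. For all $k\le N$ with $n_k\notin\Lambda$ we have $|c_{n_k}(g)|\ge t_kr_N$. Hence $r_N\omega(N,m)\le\|g\|$, and therefore
$$r_N\,\omega(N,m)\le\sigma_m(f).$$
Substitution in (2.3) gives the upper estimate.

For the lower estimate, let $h$, $V$ and $\{n_k\}_{k\in V}$ be as in the definition of $\omega(N,m)$. Replace $h$ by a long partial sum of $T_1h$. Then $h$ is finitely supported, $|h|_\infty\le1$, and its norm has increased by at most a constant factor.

Let $y=\sum_{n\in A}a_n\psi_n$ with $|A|\le m$ and $|a_n|\le1$. There are at most $2m$ steps $k\le N$ for which either $k\notin V$, or $k\in V$ and $n_k\in A$. Assign to these steps new indices outside $A$, $\operatorname{supp}h$ and $\{n_k\}_{k\in V}$. Denote the set of new indices by $B$, and put
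$$f_\pm:=h-S_Ah+\sum_{n\in B}\psi_n\pm y .$$
The resulting set of $N$ indices avoids $A$ and is admissible for both $f_+$ and $f_-$. The two residuals differ by $2y$, and $\sigma_{3m}(f_\pm)\le\|h\|$. Hence $\|y\|\le L(N,3m)\|h\|$. Taking the supremum over $y$ and the infimum over $h$ completes the proof. ∎

**Corollary 4.1.** *Let $1\le p<\infty$, $q=\min(p,2)$ and $\tau\notin\ell_q$. For the basis constructed in the proof of Theorem 2, every $f\in L_p$ and every realization,*
$$\|f-G_N^\tau f\|_p\le C\sigma_m(f)\qquad\text{whenever }\ 1\le m\le c\sum_{k\le N}t_k^q .$$

*Proof.* It suffices to work in $Y$. Indeed, normalization only replaces $\tau$ by $\gamma\tau$, which satisfies (3.3) with a larger $l$.

Take $h$ from the definition of $\omega(N,m)$, truncate it as above, and add at most $m$ new unit vectors. The result has an admissible set of size $N$. By (3.4) and Lemma 3.1(c),
$$\Big(\sum_{k\le N}t_k^q\Big)^{1/q}\le C\big(\omega(N,m)+m^{1/q}\big).$$
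If $c$ is small enough, it follows that $\varphi(m)\le Cm^{1/q}\le C\omega(N,m)$. Apply Theorem 5. ∎

## 5. Greedy subsystems of the multivariate Haar basis

**Proof of Theorem 6.** The case $p=2$ is trivial. Write $\kappa=\kappa_m(\mathcal M)$ and $h_{A,p}:=\sum_{\mathbf n\in A}H_{\mathbf n,p}$. By the Littlewood–Paley inequality,
$$\|h_{A,p}\|_p^p\asymp\int\Big(\sum_{\mathbf n\in A}|R_{\mathbf n}|^{-2/p}1_{R_{\mathbf n}}\Big)^{p/2}. \tag{5.1}$$
We claim that for $A\subset\mathcal M$ with $|A|\le m$,
$$\begin{aligned}c|A|^{1/p}&\le\|h_{A,p}\|_p\le C\kappa^{1/2-1/p}|A|^{1/p},&&p>2,\\ c\kappa^{1/2-1/p}|A|^{1/p}&\le\|h_{A,p}\|_p\le C|A|^{1/p},&&p<2.\end{aligned} \tag{5.2}$$
The two inequalities without $\kappa$ follow directly from (5.1).

Let $p>2$, $\rho=p/2$ and $\rho'=\rho/(\rho-1)$. We adapt the usual maximal function proof of the Carleson embedding theorem. Take $g\ge0$ with $\|g\|_{\rho'}=1$. Its strong maximal function $g^*$ satisfies $\|g^*\|_{\rho'}\le C$. Put
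$$y_{\mathbf n}:=|R_{\mathbf n}|^{-1/\rho}\int_{R_{\mathbf n}}g.$$
If $|R_{\mathbf n}|=2^{-j}$ and $y_{\mathbf n}>\lambda$, then $R_{\mathbf n}\subset\{g^*>\lambda2^{j/\rho'}\}$. Applying the definition of $\kappa$ separately for each $j$, we get
$$\#\{\mathbf n\in A:y_{\mathbf n}>\lambda\}\le\kappa\sum_{j\ge0}2^j\,|\{g^*>\lambda2^{j/\rho'}\}|\le2\kappa\lambda^{-\rho'}\|g^*\|_{\rho'}^{\rho'} .$$
So the $k$th largest $y_{\mathbf n}$ is at most $C(\kappa/k)^{1/\rho'}$, and
$$\sum_{\mathbf n\in A}y_{\mathbf n}\le C\kappa^{1/\rho'}|A|^{1/\rho}.$$
Taking the supremum over $g$ and using (5.1) proves the first line of (5.2). The second line follows from the first and from $|A|\le\|h_{A,p}\|_p\|h_{A,p'}\|_{p'}$, where $1/p+1/p'=1$.

By [KaT, Theorem 4] with $\tau=\{1\}$,
$$L_m(\mathcal M)\le C\sup\big\{\|h_{A,p}\|_p/\|h_{B,p}\|_p:\ A,B\subset\mathcal M,\ 1\le|A|=|B|\le m\big\},$$
where $C$ depends only on the unconditionality constant. Together with (5.2), this gives the upper estimate.

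For the lower estimate, choose a set $A$ in the definition of $\kappa$ whose ratio $\kappa'$ is at least $\kappa/2$. The mean of $\sum_A1_{R_{\mathbf n}}$ over its support is $\kappa'$. Jensen's inequality in (5.1) gives
$$\|h_{A,p}\|_p\ge c\kappa^{1/2-1/p}|A|^{1/p}\quad(p>2),\qquad\|h_{A,p}\|_p\le C\kappa^{1/2-1/p}|A|^{1/p}\quad(p<2).$$

Since $\mathcal M$ is infinite, $\mathcal M\setminus A$ contains an infinite set $\mathcal M'$ whose rectangles have pairwise different measures. Then $\kappa_m(\mathcal M')=1$. Take $B\subset\mathcal M'$ with $|B|=|A|$. By (5.2), $\|h_{B,p}\|_p\asymp|A|^{1/p}$.

Choose $D\subset\mathcal M\setminus(A\cup B)$ with $|D|=m-|A|$, and put $f:=h_{A\cup B\cup D,p}$. After $m$ steps the TGA may leave either $h_{A,p}$ or $h_{B,p}$, while $\sigma_m(f)$ is at most the smaller of their norms. Hence $L_m(\mathcal M)\ge c\kappa^{|1/2-1/p|}$. ∎

## References

[DKK] S.J. Dilworth, N.J. Kalton and D. Kutzarova, *On the existence of almost greedy bases in Banach spaces*, Studia Math. **159** (2003), 67–101.

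[DKKT] S.J. Dilworth, N.J. Kalton, D. Kutzarova and V.N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. **19** (2003), 575–597.

[DKSW] S.J. Dilworth, D. Kutzarova, Th. Schlumprecht and P. Wojtaszczyk, *Weak thresholding greedy algorithms in Banach spaces*, J. Funct. Anal. **263** (2012), 3900–3921.

[DST] S.J. Dilworth, M. Soto-Bajo and V.N. Temlyakov, *Quasi-greedy bases and Lebesgue-type inequalities*, Studia Math. **211** (2012), 41–69.

[KaT] A. Kamont and V.N. Temlyakov, *Greedy approximation and the multivariate Haar system*, Studia Math. **161** (2004), 199–223. Theorem numbers refer to IMI Preprint 2002:20.

[KO] S. Kostyukovsky and A. Olevskii, *Note on decreasing rearrangement of Fourier series*, J. Appl. Anal. **3** (1997), 137–142.

[KoT1] S.V. Konyagin and V.N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

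[KoT2] S.V. Konyagin and V.N. Temlyakov, *Greedy approximation with regard to bases and general minimal systems*, Serdica Math. J. **28** (2002), 305–328.

[KS] B.S. Kashin and A.A. Saakyan, *Orthogonal Series*, Amer. Math. Soc., Providence, 1989.

[LT] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I, II*, Springer, Berlin, 1977, 1979.

[N] M. Nielsen, *An example of an almost greedy uniformly bounded orthonormal basis for $L_p([0,1])$*, J. Approx. Theory **149** (2007), 188–192.

[PS] A. Pełczyński and I. Singer, *On non-equivalent bases and conditional bases in Banach spaces*, Studia Math. **25** (1964), 5–25.

[ST] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[T] V.N. Temlyakov, *Nonlinear m-term approximation with regard to the multivariate Haar system*, East J. Approx. **4** (1998), 87–106.

[W] P. Wojtaszczyk, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory **107** (2000), 293–314.
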